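# Dominating the Pólya Approximations of the Copositive Cone via Simplicial Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract** The cone of copositive $m\times m$ matrices has two standard polyhedral inner approximations: the Pólya cone on the grid with denominator $r$, and the cone given by the edges of a simplicial partition. We determine, up to absolute constants, when the second contains the first, so that one partition, fixed in advance, is at least as accurate for every copositive program. For $m\ge2$ and $r\ge3$, the least number of edges of such a partition lies between $(\sqrt r/4)^{m-1}$ and $(C\sqrt r)^{m-1}$, where $C$ is an absolute constant. A partition using all points of a regular grid needs at least $(r/4)^{m-1}$ vertices. The threshold for achieving the inclusion with fewer constraints than the Pólya scheme is of order $r\asymp m^2$. The two-sided size estimate extends to forms of higher degree, with constants depending on the degree.

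**Keywords** Copositive programming · Inner approximation · Simplicial partition · Pólya's theorem · Lower bound

## 1 Introduction

Feasible points of a copositive program can be computed by linear programming in two well-known ways. De Klerk and Pasechnik [1] and Bomze and de Klerk [2] use Pólya's theorem, which gives one constraint for each point of a regular grid in the unit simplex. Bundfuss and Dür [3] partition the simplex and impose one constraint for each edge.

Ahmed, Dür and Still [4] compared the two schemes. Under primal and dual Slater conditions, they proved that the error in the optimal value for mesh-size $d$ is $\mathcal O(d^2)$ for partitions, whereas the order $\mathcal O(d)$ is sharp for the Pólya scheme. A triangulated grid with denominator about $\sqrt r$ thus has the same order of error as the Pólya scheme with denominator $r$. They argued that this favors partitions.

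We ask how far this comparison can be strengthened. Can a small partition be at least as accurate as the Pólya scheme *for every program*? This amounts to an inclusion between two cones. We show that on a regular grid the inclusion requires a denominator of order $mr$, rather than $\sqrt r$, where $m$ is the matrix size. A graded partition achieves it with $(C\sqrt r)^{m-1}$ edges, and this is optimal up to the absolute constant $C$. Our lower bounds concern a single partition serving all programs. They do not apply to partitions adapted to one program.

The closest earlier results are error estimates for the individual schemes. See [2, 4–7] for grids and Pólya cones, and [8] for bounds on Pólya exponents. For strictly positive polynomials, subdivision and degree elevation are compared in [9, 10]. Recent estimates for the Euclidean mesh-size of Delaunay refinements are in [11]. Such estimates certify a matrix only if it has a margin of strict copositivity. They do not yield an inclusion, because Pólya cones contain boundary points of the copositive cone (cf. [12]). We know of no earlier bounds on the size of a partition that achieves the inclusion.

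Section 2 introduces the two schemes. In Sect. 3 we decide, up to a factor 40 and in every dimension, which edge inequalities hold on a Pólya cone. Section 4 derives lower bounds for regular grids, arbitrary partitions and arbitrary polyhedral cones. The matching partition is constructed in Sect. 5. Section 6 gives the threshold $r\asymp m^2$ and an example, and Sect. 7 treats forms of higher degree.

## 2 Preliminaries

Throughout, $m\ge2$ and $r\ge2$ are integers. We write $\mathcal S_m$ for the symmetric $m\times m$ matrices, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors and $\|\cdot\|$ for the Euclidean norm. Square roots of vectors are taken componentwise. Let
$$\Delta_m:=\{z\in\mathbb R^m_+:\mathbf 1^Tz=1\},\qquad \mathcal C_m:=\{A\in\mathcal S_m:z^TAz\ge0\ \ \forall z\in\Delta_m\}.$$
A copositive program has the form
$$(P)\qquad \max_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad F(x):=B-\sum_{i=1}^nx_iA_i\in\mathcal C_m .$$
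Optimal values, denoted by $v(\cdot)$, are suprema in $[-\infty,\infty]$.

The regular grid $Z_r:=\{z\in\Delta_m:rz\in\mathbb Z^m\}$ has $N(m,r):=\binom{m+r-1}{r}$ points. The *Pólya cone* $\mathcal C_m^{r-2}$ consists of all $A\in\mathcal S_m$ for which the polynomial $(\mathbf 1^Tz)^{r-2}z^TAz$ has non-negative coefficients. By [2] (see also [4, (15)]),
$$\mathcal C_m^{r-2}=\{A\in\mathcal S_m:w^TAw-w^T\operatorname{diag}(A)\ge0\ \ \forall w\in rZ_r\}.\tag{1}$$

A *partition* $\mathcal T$ is a finite family of $(m-1)$-simplices with union $\Delta_m$ and disjoint relative interiors. An *edge* is an unordered pair $\{u,v\}$ of vertices of one of these simplices, where $u=v$ is allowed. In particular, there are at least as many edges as vertices. The inner approximation of [3] is
$$\mathcal I(\mathcal T):=\{A\in\mathcal S_m:u^TAv\ge0\text{ for all edges }\{u,v\}\}\subset\mathcal C_m .$$
Replacing $\mathcal C_m$ in $(P)$ by $\mathcal C_m^{r-2}$ or $\mathcal I(\mathcal T)$ gives the linear programs $(\widehat P_r)$ and $(\widetilde P_{\mathcal T})$, respectively.

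**Definition 2.1** A partition $\mathcal T$ is *$r$-dominating* if $\mathcal C_m^{r-2}\subset\mathcal I(\mathcal T)$.

**Lemma 2.1** *The following are equivalent:*

- (a) *$\mathcal T$ is $r$-dominating.*
- (b) *$v(\widehat P_r)\le v(\widetilde P_{\mathcal T})$ for every program $(P)$ with matrices of size $m$.*
- (c) *The inequality in (b) holds for all programs $\max\{x\in\mathbb R:A-x\mathbf 1\mathbf 1^T\in\mathcal C_m\}$ with $A\in\mathcal S_m$.*

*Proof* Clearly (a) implies (b), and (b) implies (c). For $A\in\mathcal C_m^{r-2}$, the program in (c) has $v(\widehat P_r)\ge0$, while $v(\widetilde P_{\mathcal T})$ is the minimum of $u^TAv$ over all edges. Hence (c) implies (a). $\square$

The programs in (c) satisfy both Slater conditions. So our lower bounds persist if attention is restricted to such programs.

For $u,v\in\Delta_m$ put $\mu:=(u+v)/2$, $\delta:=(u-v)/2$ and
$$\chi(u,v):=\sum_i\frac{\delta_i^2}{\mu_i}=\sum_i\frac{(u_i-v_i)^2}{2(u_i+v_i)},$$
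with the convention $0/0=0$. This is half the triangular discrimination of information theory [13]. A termwise comparison gives
$$\|\sqrt u-\sqrt v\|^2\le2\chi(u,v),\qquad\|u-v\|^2\le4\chi(u,v).\tag{2}$$
We denote by $\chi(\mathcal T)$ the maximum of $\chi(u,v)$ over the edges of $\mathcal T$. This quantity will take the place of the squared mesh-size.

## 3 Edge Inequalities Valid on the Pólya Cones

The first lemma will handle the coordinates in which $u$ and $v$ differ by a large factor. We write $\partial_a$ for the derivative in direction $a$.

**Lemma 3.1** *Let $k\ge1$, $A\in\mathcal C_m^k$ and $q(z):=z^TAz$. Let $y,a,b\in\mathbb R^m_+$ satisfy $k\mathbf 1^Ta\le\mathbf 1^Ty$ and $k\mathbf 1^Tb\le\mathbf 1^Ty$. Then*
$$\Phi(y,a,b):=\tfrac12q(y)+y^TA(a+b)+a^TAb\ge0 .$$

*Proof* The case $y=0$ is trivial, so by homogeneity let $\mathbf 1^Ty=1$. The function $\Phi$ is affine in $a$ and in $b$ separately. We may therefore assume that each of these vectors is either zero or has coordinate sum $1/k$.

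The polynomial $p(z):=(\mathbf 1^Tz)^kq(z)$ has non-negative coefficients. Hence $q(y)=p(y)\ge0$, and for non-negative $a,b$ with coordinate sums $1/k$,
$$0\le\partial_ap(y)=q(y)+2y^TAa,$$
$$0\le\partial_a\partial_bp(y)=\tfrac{k-1}{k}\,q(y)+2y^TA(a+b)+2a^TAb .$$
These inequalities cover all cases. $\square$

We combine this lemma with the inequality
$$|p(z)|\le p(y)\qquad\text{if } z\in\mathbb C^m,\quad |z_i|\le y_i\ \ (i=1,\dots,m),\tag{3}$$
which holds for every polynomial $p$ with non-negative coefficients. It is a classical tool in questions of coefficient positivity, see, e.g., [14].

**Theorem 3.1** *Let $u,v\in\Delta_m$.*

- (a) *If $u^TAv\ge0$ for all $A\in\mathcal C_m^{r-2}$, then $(r-1)\chi(u,v)\le1$.*
- (b) *If $(r-1)\chi(u,v)\le\frac1{40}$, then $u^TAv\ge0$ for all $A\in\mathcal C_m^{r-2}$.*

*Thus $(r-1)\chi(\mathcal T)\le1$ is necessary, and $(r-1)\chi(\mathcal T)\le\frac1{40}$ is sufficient, for $\mathcal T$ to be $r$-dominating.*

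*Proof* Write $\chi=\chi(u,v)$.

(a) For $g\in\mathbb R^m$ let $s:=(g_1^2,\dots,g_m^2)^T$ and
$$A(g):=(r-1)gg^T+\tfrac12(s\mathbf 1^T+\mathbf 1s^T).\tag{4}$$
The diagonal of $A(g)$ is $rs$, so the expression in (1) equals $(r-1)(g^Tw)^2$. Hence $A(g)\in\mathcal C_m^{r-2}$. Now take $g_i:=\delta_i/\mu_i$. Since $\mathbf 1^T\delta=0$, we have
$$g^Tu=\chi,\qquad g^Tv=-\chi,\qquad s^Tu+s^Tv=2\chi.\tag{5}$$
Thus $0\le u^TA(g)v=\chi-(r-1)\chi^2$, which proves (a).

(b) For $r=2$ the Pólya cone consists of the entrywise non-negative matrices, and the claim is clear. So let $k:=r-2\ge1$ and $A\in\mathcal C_m^k$, and define $q$, $p$, $\Phi$ as above. By assumption, $40k\chi\le1-40\chi$.

Let $J:=\{i:|\delta_i|>\mu_i/4\}$. Then
$$\mu_i\le16\,\delta_i^2/\mu_i,\qquad|\delta_i|\le4\,\delta_i^2/\mu_i\qquad(i\in J).\tag{6}$$
Obtain $a,b$ from $u,v$ by setting the coordinates outside $J$ to zero. Obtain $y,h$ from $\mu,\delta$ by setting the coordinates in $J$ to zero. This gives
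$$u=y+h+a,\qquad v=y-h+b,\qquad |h_i|\le y_i/4 .$$
By (6), the coordinate sums of $a$ and $b$ are at most $20\chi$. Since $\mathbf 1^Th=-\sum_{i\in J}\delta_i$, the non-negative vectors $y$ and $y\pm2h$ have coordinate sums at least $1-24\chi\ge40k\chi$. Lemma 3.1 therefore applies to each of the four values of $\Phi$ in the following identity, which is checked by expansion:
$$\begin{aligned}4u^TAv={}&\Phi(y,0,0)+\Phi(y,2a,2b)+\Phi(y-2h,2a,0)+\Phi(y+2h,0,2b)\\&+2q(y)-8q(h).\end{aligned}$$
It remains to prove $4q(h)\le q(y)$.

Put $y'_i:=(y_i^2-16h_i^2)^{1/2}$. Then $y'_i\ge y_i-16h_i^2/y_i$, which together with (6) yields $\mathbf 1^Ty'\ge1-16\chi$. Consequently,
$$(\mathbf 1^Ty')^k\ge1-16k\chi\ge\tfrac12 .$$
Let $z$ be either $y'$ or $y'+4\mathrm ih$, where $\mathrm i$ is the imaginary unit. In both cases $|z_i|\le y_i$ and $|\mathbf 1^Tz|\ge\mathbf 1^Ty'$. By (3) and $\mathbf 1^Ty\le1$,
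$$\tfrac12|q(z)|\le|p(z)|\le p(y)\le q(y).$$
It follows that
$$16q(h)=q(y')-\operatorname{Re}q(y'+4\mathrm ih)\le4q(y).\qquad\square$$

*Remark 3.1* The constant in (a) is best possible. For $u=e_1$ and $v=e_1+\frac2r(e_2-e_1)$ we have $(r-1)\chi(u,v)=1$. The inequality $u^TAv\ge0$ is then a positive multiple of the constraint in (1) for $w=(r-1)e_1+e_2$.

*Remark 3.2* By duality, $u^TAv\ge0$ holds on $\mathcal C_m^{r-2}$ exactly when $\frac12(uv^T+vu^T)$ is the law of the first two terms of an exchangeable sequence of length $r$. In this language, (a) is an instance of the classical lower bound $-1/(r-1)$ for the correlation in such a sequence [15]. Part (b) is a converse for these laws, with a constant independent of the alphabet size.

## 4 Lower Bounds for Dominating Partitions

We begin with the regular grids considered in [4, Sect. 5].

**Theorem 4.1** *Let $r\ge3$, and let all vertices of $\mathcal T$ belong to $Z_R$.*

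- (a) *If $\mathcal T$ is $r$-dominating, then $R\ge(m-1)(r-1)/4$, and hence $|Z_R|\ge(r/4)^{m-1}$.*
- (b) *If $R\ge20m(r-1)$ and $\|u-v\|_\infty\le1/R$ for all edges, then $\mathcal T$ is $r$-dominating.*

*Proof* (a) Write a point $z\in\Delta_m$ as a convex combination $\sum_u\lambda_uu$ of the vertices of one simplex. Nonzero coordinates of vertices are at least $1/R$. So the vertices with $u_i=0$ have total weight at least $1-Rz_i$. Also,
$$\chi(u,v)\ge\tfrac12\sum_{i:\,u_i=0}v_i+\tfrac12\sum_{i:\,v_i=0}u_i .$$
Averaging with weights $\lambda_u\lambda_v$ and using Theorem 3.1(a), we get
$$\frac1{r-1}\ge\chi(\mathcal T)\ge\sum_iz_i\max\{0,1-Rz_i\}.$$
If $2R<m$, the choice $z=\mathbf 1/m$ makes the right-hand side larger than $1/2$, contrary to $r\ge3$. Hence $2R\ge m$, and we can choose $z$ with $m-1$ coordinates equal to $1/(2R)$. This gives $1/(r-1)\ge(m-1)/(4R)$. Finally,
$$|Z_R|=\binom{R+m-1}{m-1}\ge\Big(1+\frac R{m-1}\Big)^{m-1}\ge\Big(\frac r4\Big)^{m-1}.$$

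(b) Every edge satisfies $\chi(u,v)\le\frac12\sum_i|u_i-v_i|\le m/(2R)$. Apply Theorem 3.1(b). $\square$

The edge condition in (b) holds for the edgewise subdivision [16], so the required denominator has exact order $mr$. By (a), for $m\ge8$ and $r\ge3$ no partition with vertices in $Z_r$ dominates the Pólya scheme on that same grid.

For arbitrary partitions we use two covering estimates of a standard type.

**Lemma 4.1** *Let $V\subset\Delta_m$ be finite and $\varepsilon>0$. Suppose that for every $z\in\Delta_m$ there is $v\in V$ with $\|\sqrt z-\sqrt v\|\le\varepsilon$. Then $|V|\ge(2\varepsilon)^{-(m-1)}$. If $\varepsilon\le1$, then also $|V|\ge\exp(\lfloor m/16\rfloor/8)$.*

*Proof* We may assume $\varepsilon\le1$. The spherical caps with centers $\sqrt v$ and chordal radius $\varepsilon$ cover the non-negative part of the unit sphere, which has normalized measure $2^{-m}$. Their angular radius $\theta$ satisfies $\theta<\pi/2$ and $\sin\theta\le\varepsilon$. Substituting $\sin t=\tau\sin\theta$ gives
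$$\int_0^\theta\sin^{m-2}t\,dt=\sin^{m-1}\theta\int_0^1\frac{\tau^{m-2}\,d\tau}{\sqrt{1-\tau^2\sin^2\theta}}\le\varepsilon^{m-1}\int_0^{\pi/2}\sin^{m-2}t\,dt .$$
So each cap has normalized measure at most $\varepsilon^{m-1}/2$, and the first bound follows.

For the second bound, let $l:=\lfloor m/16\rfloor$, which we may assume positive. Fix $l$ disjoint blocks of 16 indices. Choose indices $i_1,\dots,i_l$ independently and uniformly, one from each block, and put $z:=\frac1l\sum_je_{i_j}$.

For fixed $v$, the condition $\|\sqrt z-\sqrt v\|\le1$ means that $\sum_j\sqrt{v_{i_j}}\ge\sqrt l/2$. By Cauchy–Schwarz, this sum has mean at most $\sqrt l/4$. Its terms are independent, and the squared lengths of their ranges add up to at most 1. By Hoeffding's inequality [17], such a sum exceeds its mean by $t$ or more with probability at most $\exp(-2t^2)$. Each $v$ thus covers $z$ with probability at most $\exp(-l/8)$, and so $|V|\ge\exp(l/8)$. $\square$

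The vertex set of any partition satisfies the hypothesis of Lemma 4.1 with
$$\varepsilon^2=2\chi(\mathcal T).\tag{7}$$
Indeed, let $v$ be a vertex of a simplex containing $z$. The function $z\mapsto\|\sqrt z-\sqrt v\|^2=2-2\sum_i\sqrt{z_iv_i}$ is convex. By (2), it is at most $2\chi(\mathcal T)$ at every vertex of that simplex.

**Theorem 4.2** *For $r\ge3$, the number of vertices of an $r$-dominating partition is at least*
$$\max\Big\{\Big(\frac{r-1}8\Big)^{(m-1)/2},\ \exp\Big(\frac{\lfloor m/16\rfloor}8\Big)\Big\}.$$

*Proof* By Theorem 3.1(a) and (7), Lemma 4.1 applies with $\varepsilon^2=2/(r-1)\le1$. $\square$

In particular, dominating the cone $\mathcal C_m^1$, which has only $\mathcal O(m^3)$ constraints, takes exponentially many vertices. For fixed $m$, the exponent of $r$ cannot be lowered even by allowing arbitrary linear inequalities in $A$.

**Theorem 4.3** *Let $\mathcal K=\{A\in\mathcal S_m:\langle Y_j,A\rangle\ge0,\ j=1,\dots,N\}$, where $Y_j\in\mathcal S_m$ and $\langle\cdot,\cdot\rangle$ is the trace inner product. If $\mathcal C_m^{r-2}\subset\mathcal K\subset\mathcal C_m$, then*
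$$N\ge\Big(\frac{r-1}{4m}\Big)^{(m-1)/2}.$$

*Proof* The cone $\mathcal K$ contains all entrywise non-negative matrices, so each $Y_j$ is entrywise non-negative. After discarding zero matrices and scaling, we have $y_j:=Y_j\mathbf 1\in\Delta_m$. Applying $\langle Y_j,A(g)\rangle\ge0$ to (4) with $g=e_i-y_{j,i}\mathbf 1$ gives
$$y_{j,i}^2-(Y_j)_{ii}\le\frac{y_{j,i}(1-y_{j,i})}{r-1}\le\frac{y_{j,i}}{r-1}.\tag{8}$$

Let $z\in\Delta_m$ have positive coordinates. Since $\mathcal K\subset\mathcal C_m$, Farkas' lemma yields $zz^T=\sum_j\lambda_jY_j$ with $\lambda_j\ge0$. Then $\sum_j\lambda_jy_j=z$ and $\sum_j\lambda_j=1$. Averaging (8) gives $\sum_j\lambda_j(y_{j,i}-z_i)^2\le z_i/(r-1)$. Therefore
$$\sum_j\lambda_j\|\sqrt{y_j}-\sqrt z\|^2\le\sum_{i,j}\lambda_j\frac{(y_{j,i}-z_i)^2}{z_i}\le\frac m{r-1}.$$
By continuity, the points $y_j$ satisfy the hypothesis of Lemma 4.1 on all of $\Delta_m$, with $\varepsilon^2=m/(r-1)$. $\square$

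## 5 A Graded Partition

The proof of Theorem 4.1 shows that regular grids are too coarse near the boundary of $\Delta_m$. We use squares of integers instead, a spacing familiar from coverings of the simplex in information theory (see, e.g., [18]). For a real number $L\ge2$, let $\rho:=L\sqrt m$ and
$$\Lambda_L:=\{j\in\mathbb N_0^m:\ \big|\|j\|-\rho\big|\le\sqrt m\},\qquad V_L:=\Big\{\frac{(j_1^2,\dots,j_m^2)^T}{\|j\|^2}:j\in\Lambda_L\Big\}.$$
The set $V_L\subset\Delta_m$ contains $e_1,\dots,e_m$.

We triangulate $V_L$ by lifting it with the function $\varphi(z):=\sum_iz_i\ln z_i$, as in the Bregman triangulations of [19]. Let
$$\bar\varphi(z):=\min\Big\{\sum_{v\in V_L}\lambda_v\varphi(v):\ \lambda\ge0,\ \sum_{v\in V_L}\lambda_vv=z\Big\}\qquad(z\in\Delta_m).$$
The lower faces of $\operatorname{conv}\{(v,\varphi(v)):v\in V_L\}$ project to a polyhedral subdivision of $\Delta_m$. On each cell, $\bar\varphi$ is affine and agrees with $\varphi$ at the vertices. Such a subdivision can be refined to a triangulation without adding vertices [20]. Let $\mathcal T_L$ be any such refinement.

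**Lemma 5.1** *The partition $\mathcal T_L$ has the following properties:*

- (a) *$\chi(\mathcal T_L)\le2/L^2$.*
- (b) *It has at most $3m(\pi\mathrm e/2)^{m/2}(L+2)^{m-1}$ vertices.*
- (c) *Each vertex belongs to at most $19^m$ edges.*

*Proof* (a) We first show that
$$\bar\varphi(z)-\varphi(z)\le1/L^2\qquad(z\in\Delta_m).\tag{9}$$
Put $t_i:=\rho\sqrt{z_i}$ and $l_i:=\lfloor t_i\rfloor$. Choose a random vector $j$ with $j_i\in\{l_i,l_i+1\}$ and $\mathbb E j_i^2=t_i^2$. Then $\|j-\rho\sqrt z\|\le\sqrt m$, so $j\in\Lambda_L$. Moreover,
$$\operatorname{Var}(j_i^2)=(t_i^2-l_i^2)\big((l_i+1)^2-t_i^2\big)=t_i^2-\big(t_i^2-l_i(l_i+1)\big)^2\le t_i^2 .$$

Let $X_i:=j_i^2/\rho^2$ and $S:=\mathbf 1^TX>0$. Then $X/S\in V_L$, $\mathbb EX=z$, $\mathbb ES=1$ and $\operatorname{Var}X_i\le z_i/\rho^2$. Weighting each outcome $X/S$ by $S$ times its probability gives an admissible $\lambda$ in the definition of $\bar\varphi(z)$. Hence
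$$\bar\varphi(z)-\varphi(z)\le\mathbb E[S\varphi(X/S)]-\varphi(z)=\sum_{i:\,z_i>0}\mathbb E\Big[X_i\ln\frac{X_i}{z_i}\Big]-\mathbb E[S\ln S].$$
Jensen's inequality gives $\mathbb E[S\ln S]\ge0$. Since $\ln t\le t-1$, the $i$th summand is at most $\operatorname{Var}(X_i)/z_i\le1/\rho^2$. This proves (9).

Now let $\{u,v\}$ be an edge, and put $g_i:=\delta_i/\mu_i\in[-1,1]$. As $\bar\varphi$ is affine between $u$ and $v$,
$$\bar\varphi(\mu)-\varphi(\mu)=\frac12\sum_i\mu_i\big[(1+g_i)\ln(1+g_i)+(1-g_i)\ln(1-g_i)\big].$$
The bracket is at least $g_i^2$. So the right-hand side is at least $\chi(u,v)/2$, and (9) gives (a).

(b) A ball of radius $t\sqrt m$ in $\mathbb R^m$ has volume $\omega t^m$, with $\omega\le(2\pi\mathrm e)^{m/2}$. The cubes $j+[0,1)^m$, $j\in\Lambda_L$, are disjoint. They lie in the non-negative orthant, between the spheres of radii $(L-1)\sqrt m$ and $(L+2)\sqrt m$. Thus
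$$|\Lambda_L|\le2^{-m}\omega\big((L+2)^m-(L-1)^m\big)\le3m(\pi\mathrm e/2)^{m/2}(L+2)^{m-1}.$$

(c) Choose one representative in $\Lambda_L$ for each vertex, and let $j,j'$ represent the ends $u,v$ of an edge. Since $\sqrt u=j/\|j\|$, we have $\|j-\rho\sqrt u\|\le\sqrt m$, and likewise for $j'$ and $v$. By (a) and (2),
$$\|j-j'\|\le2\sqrt m+\rho\|\sqrt u-\sqrt v\|\le4\sqrt m .$$
For fixed $j$, the unit cubes centered at the possible points $j'$ therefore lie in a ball of radius $4.5\sqrt m$. Its volume is at most $(4.5\sqrt{2\pi\mathrm e})^m\le19^m$. $\square$

**Theorem 5.1** *For $L=\sqrt{80(r-1)}$, the triangulation $\mathcal T_L$ is $r$-dominating. It has at most $7m(19\sqrt r)^{m-1}$ vertices and at most $133m(361\sqrt r)^{m-1}$ edges.*

*Proof* Lemma 5.1(a) and Theorem 3.1(b) give the first claim. By Cauchy–Schwarz, $L+2\le\sqrt{84r}$. The counts now follow from Lemma 5.1(b), (c), because $3\sqrt{\pi\mathrm e/2}<7$ and $\sqrt{42\pi\mathrm e}<19$. $\square$

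*Remark 5.1* For fixed $m$, the partition $\mathcal T_L$ has $\mathcal O(L^{m-1})$ edges and, by (2), Euclidean mesh-size $\mathcal O(1/L)$. These are the same orders as for the edgewise subdivision of a regular grid. The grading thus preserves the second-order error bounds of [4], under the assumptions made there.

## 6 Comparison of the Two Inner Approximations

Let $E(m,r)$ be the least number of edges of an $r$-dominating partition. We compare it with the number $N(m,r)$ of constraints of $(\widehat P_r)$.

**Corollary 6.1** *There are absolute constants $C,c_1,c_2>0$ such that, for all $m\ge2$ and $r\ge3$:*

- (a) *$(\sqrt r/4)^{m-1}\le E(m,r)\le(C\sqrt r)^{m-1}$.*
- (b) *If $r\le c_1m^2$, then $E(m,r)>N(m,r)$.*
- (c) *If $r\ge c_2m^2$, then $E(m,r)<N(m,r)$.*

*Proof* Part (a) follows from Theorems 4.2 and 5.1, since $(r-1)/8\ge r/16$ and $133m\le266^{m-1}$. For the other parts we use
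$$\Big(\frac r{m-1}\Big)^{m-1}\le N(m,r)\le\Big(\mathrm e\Big(1+\frac r{m-1}\Big)\Big)^{m-1}.$$
The left inequality and (a) give (c) with $c_2=C^2$.

If $200\le r\le m^2/1600$, then $r/(m-1)\le\sqrt r/20$, and so
$$\mathrm e\Big(1+\frac r{m-1}\Big)\le\mathrm e\Big(\frac1{14}+\frac1{20}\Big)\sqrt r<0.34\sqrt r<\sqrt{\frac{r-1}8}.$$
If $3\le r<200$, then $N(m,r)\le m^{200}<\exp(\lfloor m/16\rfloor/8)$ for all $m\ge m_0$, where $m_0$ is absolute. In both cases Theorem 4.2 gives $E(m,r)>N(m,r)$. Hence (b) holds with $c_1=\min\{1/1600,\,3/m_0^2\}$. $\square$

For fixed $m$, the number $E(m,r)$ thus has exact order $\sqrt{N(m,r)}$. Domination needs no constraint qualification, and the next example shows that the grading can improve the rate for a single program.

*Example 6.1* We take the program of [4, Example 4.1],
$$\max\ x_1+x_2\quad\text{s.t.}\quad\begin{pmatrix}1-x_1&0&0\\0&-x_2&-1\\0&-1&-x_3\end{pmatrix}\in\mathcal C_3 .$$
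Its value is 1 and is not attained. The dual Slater condition fails.

Suppose first that the vertices of $\mathcal T$ lie in $Z_R$. Some simplex contains a segment of $[e_2,e_3]$ starting at $e_2$. Since $[e_2,e_3]$ is a face of $\Delta_3$, this simplex has an edge $\{e_2,(1-t)e_2+te_3\}$ with $t\ge1/R$. The corresponding constraint $-x_2(1-t)\ge t$ forces $x_2\le-1/R$. As $x_1\le1$, we get
$$1-v(\widetilde P_{\mathcal T})\ge1/R .$$

Next let $r\ge4$, $\alpha:=4/(r-3)$ and $x:=(1-\alpha,-\alpha,-2r)^T$. The constraints (1) for $F(x)$ read
$$\alpha\big[w_1(w_1-1)+w_2(w_2-1)\big]+2rw_3(w_3-1)-2w_2w_3\ge0 .$$
They clearly hold if $w_3\ne1$. If $w_3=1$, the bracket is at least $(r-1)(r-3)/2$, so the first term is at least $2(r-1)\ge2w_2$. Thus $x$ is feasible for $(\widehat P_r)$, and the partition of Theorem 5.1 satisfies
$$1-v(\widetilde P_{\mathcal T_L})\le1-v(\widehat P_r)\le8/(r-3).$$
This partition has $\mathcal O(r)$ edges. With $N$ constraints, graded partitions therefore reach an error $\mathcal O(1/N)$. For partitions using a full regular grid, the error is at least of order $N^{-1/2}$.

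## 7 Forms of Higher Degree

Let $f$ be a form of degree $D\ge2$ in $m$ variables. Let $f[u_1,\dots,u_D]$ be the symmetric multilinear form with $f[z,\dots,z]=f(z)$. The Bernstein coefficients of $f$ on a simplex are the values of this multilinear form at $D$-tuples of vertices. For $D=2$ they are the numbers $u^TAv$ above.

For an integer $k\ge1$, call a partition *$(D,k)$-dominating* if it has the following property: whenever $f$ has degree $D$ and $(\mathbf 1^Tz)^kf(z)$ has non-negative coefficients, all Bernstein coefficients of $f$ on all simplices are non-negative.

In this section, constants in $\mathcal O(\cdot)$ depend only on $D$. For $y\in\Delta_m$ we use the symmetric convex set
$$H(y):=\Big\{h\in\mathbb R^m:\ \mathbf 1^Th=0,\quad |h_i|\le y_i\ \ \forall i,\quad\sum_ih_i^2/y_i\le1/k\Big\}.$$

**Lemma 7.1** *Let $G$ be a form of degree at most $k+D$ with non-negative coefficients. Suppose that $G$ agrees on the hyperplane $\mathbf 1^Tz=1$ with a form $\tilde G$ of degree $D$. Then, for $y\in\Delta_m$, $l\le D$ and $h_1,\dots,h_l\in H(y)$,*
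$$|\partial_{h_1}\cdots\partial_{h_l}G(y)|\le\mathcal O(1)\,G(y).$$

*Proof* By polarization it suffices to treat $h_1=\dots=h_l=h$. Put $w_i:=h_i^2/y_i\le|h_i|$. For real $s,t$ with $s^2\le t\le\frac12$, the vector $z:=y-tw+\mathrm ish$ satisfies
$$|z_i|^2\le y_i^2+(t^2+s^2-2t)h_i^2\le y_i^2,\qquad 1-\tfrac1{2k}\le\mathbf 1^Tz\le1 .$$
By homogeneity, $G(z)=(\mathbf 1^Tz)^{\deg G-D}\tilde G(z)$. So (3) gives $|\tilde G(z)|\le2G(y)$.

As a function of $(s,t)$, $\tilde G(z)$ is a polynomial of degree at most $D$. We have bounded it on a fixed compact set with nonempty interior. By equivalence of norms, its coefficients have modulus at most $\mathcal O(1)G(y)$. Since $\mathbf 1^Th=0$, the coefficient of $s^lt^0$ is $\mathrm i^l\partial_h^lG(y)/l!$. $\square$

**Theorem 7.1** *For every $D\ge2$ there are constants $C_D,C_D'$ such that, for all $m\ge2$ and $k\ge1$:*

- (a) *The triangulation $\mathcal T_L$ with $L=C_D\sqrt k$ is $(D,k)$-dominating. It imposes at most $(C_D'\sqrt k)^{m-1}$ distinct Bernstein inequalities.*
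- (b) *Every $(D,k)$-dominating partition has at least $(k/(16D))^{(m-1)/2}$ vertices.*

*Proof* (a) Let $p:=(\mathbf 1^Tz)^kf$ have non-negative coefficients. We show that there is $\varepsilon\in(0,\frac12)$, depending only on $D$, such that for $u_1,\dots,u_D\in\Delta_m$,
$$\chi(u_\alpha,u_\beta)\le\varepsilon^3/k\quad\forall\alpha,\beta\qquad\Longrightarrow\qquad f[u_1,\dots,u_D]\ge0 .\tag{10}$$
Lemma 5.1 then gives (a) with $C_D=(2/\varepsilon^3)^{1/2}$, since there are at most $|V_L|\,19^{m(D-1)}$ Bernstein inequalities.

Let $\mu:=\frac1D\sum_\alpha u_\alpha$. For $\alpha\ne\beta$ we have $u_\alpha+u_\beta\le D\mu$. By convexity of the square, the assumption in (10) therefore gives
$$\sum_i(u_{\alpha,i}-\mu_i)^2/\mu_i\le2D\varepsilon^3/k .$$
Let $J$ be the set of indices $i$ with $|u_{\alpha,i}-\mu_i|>\varepsilon\mu_i$ for some $\alpha$. Then $\sum_{i\in J}\mu_i\le2D^2\varepsilon/k$ and $\sum_{i\in J}u_{\alpha,i}\le2D^3\varepsilon/k$.

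For small $\varepsilon$, rescale $\mu$ and each $u_\alpha$ so that its coordinates outside $J$ sum to 1. The factors are $1+\mathcal O(\varepsilon/k)$, and the sign of $f[u_1,\dots,u_D]$ is unchanged. Let $y\in\Delta_m$ be the part of the rescaled $\mu$ outside $J$. Write the rescaled vectors as
$$u_\alpha=y+h_\alpha+b_\alpha,$$
where $b_\alpha\ge0$ is supported in $J$ and $h_\alpha$ is supported outside $J$. Then
$$\mathbf 1^Tb_\alpha=\mathcal O(\varepsilon/k),\qquad\mathbf 1^Th_\alpha=0,\qquad|h_{\alpha,i}|\le\mathcal O(\varepsilon)y_i,\qquad\sum_i\frac{h_{\alpha,i}^2}{y_i}=\mathcal O\Big(\frac{\varepsilon^3}k+\frac{\varepsilon^2}{k^2}\Big).$$
In particular, $h_\alpha\in\mathcal O(\varepsilon)H(y)$.

For $U\subset\{1,\dots,D\}$ define
$$\partial^U:=\prod_{\alpha\in U}\partial_{h_\alpha+b_\alpha},\qquad G_U:=\Big(\prod_{\alpha\in U}\partial_{b_\alpha}\Big)p,$$
and let $M:=\sum_UG_U(y)$. Each $G_U$ has non-negative coefficients. By the product rule, its restriction to the hyperplane $\mathbf 1^Tz=1$ has degree at most $D$. Thus Lemma 7.1 applies to it, and expanding $\partial^U$ gives
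$$\partial^Up(y)=G_U(y)+\mathcal O(\varepsilon)M .$$
For $U\ne\emptyset$, the derivative $\partial^U(\mathbf 1^Tz)^{-k}$ at $y$ has modulus
$$k(k+1)\cdots(k+|U|-1)\prod_{\alpha\in U}\mathbf 1^Tb_\alpha=\mathcal O(\varepsilon).$$
Applying the product rule to $f=(\mathbf 1^Tz)^{-k}p$, we obtain $\partial^Uf(y)=G_U(y)+\mathcal O(\varepsilon)M$. By multilinearity,
$$D!\,f[u_1,\dots,u_D]=\sum_U(D-|U|)!\,\partial^Uf(y)\ge\big(1-\mathcal O(\varepsilon)\big)M .$$
This is non-negative for small $\varepsilon$, which proves (10).

(b) Let $\{u,v\}$ be an edge, $\chi:=\chi(u,v)$ and $r:=k+D$. Take the matrix $A(g)$ from (4) with $g$ as in (5), and put $f(z):=(\mathbf 1^Tz)^{D-2}z^TA(g)z$. Then $(\mathbf 1^Tz)^kf$ has non-negative coefficients.

Let $u_1,\dots,u_D$ consist of $\lceil D/2\rceil$ copies of $u$ and $\lfloor D/2\rfloor$ copies of $v$. The coefficient $f[u_1,\dots,u_D]$ is the average of $u_\alpha^TA(g)u_\beta$ over $\alpha\ne\beta$. By (5), the corresponding average of $(g^Tu_\alpha)(g^Tu_\beta)$ is at most $-\chi^2/D$, and $s^Tu_\alpha\le2\chi$. Hence
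$$0\le f[u_1,\dots,u_D]\le2\chi-(r-1)\chi^2/D .$$
So $\chi(\mathcal T)\le2D/k$, and the claim follows from (7) and Lemma 4.1. $\square$

## 8 Conclusions

Up to a factor 40, the quantity $\chi(\mathcal T)$ determines which Pólya cones a partition dominates. For fixed matrix size, the square-root saving in constraints suggested by the error orders of Ahmed, Dür and Still can be achieved for all copositive programs at once. Full regular grids cannot achieve it, graded partitions can, and no polyhedral cone between the Pólya cone and the copositive cone has a better exponent. When the matrix size varies, a dominating partition saves constraints only once $r\ge3$ is at least of order $m^2$.

The constants in our construction are large, and we have not optimized them. The best constant in Theorem 3.1(b) remains open.

## References

1. de Klerk, E., Pasechnik, D.V.: Approximation of the stability number of a graph via copositive programming. SIAM J. Optim. **12**(4), 875–892 (2002)
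2. Bomze, I.M., de Klerk, E.: Solving standard quadratic optimization problems via linear, semidefinite and copositive programming. J. Glob. Optim. **24**(2), 163–185 (2002)
3. Bundfuss, S., Dür, M.: An adaptive linear approximation algorithm for copositive programs. SIAM J. Optim. **20**(1), 30–53 (2009)
4. Ahmed, F., Dür, M., Still, G.: Copositive programming via semi-infinite optimization. J. Optim. Theory Appl. **159**, 322–340 (2013)
5. Yıldırım, E.A.: On the accuracy of uniform polyhedral approximations of the copositive cone. Optim. Methods Softw. **27**(1), 155–173 (2012)
6. de Klerk, E., Laurent, M., Sun, Z.: An error analysis for polynomial optimization over the simplex based on the multivariate hypergeometric distribution. SIAM J. Optim. **25**(3), 1498–1514 (2015)
7. de Klerk, E., Laurent, M., Sun, Z., Vera, J.C.: On the convergence rate of grid search for polynomial optimization over the simplex. Optim. Lett. **11**, 597–608 (2017)
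8. Powers, V., Reznick, B.: A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. J. Pure Appl. Algebra **164**, 221–229 (2001)
9. Boudaoud, F., Caruso, F., Roy, M.-F.: Certificates of positivity in the Bernstein basis. Discrete Comput. Geom. **39**, 639–655 (2008)
10. Leroy, R.: Convergence under subdivision and complexity of polynomial minimization in the simplicial Bernstein basis. Reliab. Comput. **17**, 11–21 (2012)
11. Tinarrage, R.: Sharp approximate Carathéodory theorem and application to iterated Delaunay refinement. arXiv:2606.25854 (2026)
12. Castle, M., Powers, V., Reznick, B.: Pólya's theorem with zeros. J. Symb. Comput. **46**(9), 1039–1048 (2011)
13. Topsøe, F.: Some inequalities for information divergence and related measures of discrimination. IEEE Trans. Inf. Theory **46**(4), 1602–1609 (2000)
14. De Angelis, V.: Positivity conditions for polynomials. Ergod. Theory Dyn. Syst. **14**, 23–51 (1994)
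15. Aldous, D.J.: Exchangeability and related topics. In: Lecture Notes in Mathematics, vol. 1117, pp. 1–198. Springer, Berlin (1985)
16. Edelsbrunner, H., Grayson, D.R.: Edgewise subdivision of a simplex. Discrete Comput. Geom. **24**, 707–719 (2000)
17. Hoeffding, W.: Probability inequalities for sums of bounded random variables. J. Am. Stat. Assoc. **58**, 13–30 (1963)
18. Tang, J.: Divergence Covering. Ph.D. thesis, Massachusetts Institute of Technology (2022)
19. Boissonnat, J.-D., Nielsen, F., Nock, R.: Bregman Voronoi diagrams. Discrete Comput. Geom. **44**, 281–307 (2010)
20. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)
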